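# The Diffusion Spectrum of a Gaussian Mixture

Claude

*Autonomous unpublished manuscript*

**Abstract.** Diffusion maps embed data by the eigenfunctions of a Markov operator, and the decay of its eigenvalues fixes the number of coordinates. The measure-based version of the method builds this operator from a density. When the density is a Gaussian mixture, the kernel has a closed form, but this form does not reveal the spectrum.

In this paper, we determine every eigenvalue up to a constant factor. The result holds in any dimension and at any bandwidth, for mixtures with a common covariance and for all mixtures of spherical Gaussians. To leading order, a mixture needs as many diffusion coordinates as a single Gaussian. The second term is an explicit Gaussian width of the set of means. Neither term involves the weights, the number of components, or the means inside the convex hull. As a consequence, moving apart the means of identical spherical components increases all but finitely many eigenvalues. An example shows that exceptions do occur.

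*Keywords:* diffusion maps, measure-based kernel, Gaussian mixture, Weyl law, mean width

## 1. Introduction

Spectral kernel methods describe a dataset by the leading eigenfunctions of an integral operator. In the diffusion maps (DM) method [8], the operator is Markovian and each coordinate is weighted by a power of its eigenvalue. The embedding dimension is then the number of eigenvalues above a threshold.

The measure-based Gaussian correlation (MGC) kernel of Bermanis, Wolf and Averbuch [4] derives the affinities from a density, with no manifold assumption. They proved that its diffusion operator is compact, so the embedding dimension is finite at every threshold. Salhov, Bermanis, Wolf and Averbuch [13] took the density to be a Gaussian mixture model (GMM). They obtained the kernel and the stationary distribution in closed form. For a common covariance, they also built an explicit representation that avoids the spectral decomposition. This leaves open how large the avoided decomposition is, and which features of the mixture control its size.

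For a single Gaussian, the spectrum follows from Mehler's formula; see [18] for the ordinary Gaussian kernel. For mixtures, earlier work concerns mainly the top of the spectrum. Shi, Belkin and Yu [15] showed that the leading eigenpairs of a well separated mixture are approximately drawn from those of its components. Schiebinger, Wainwright and Yu [14] analyzed the leading eigenspace of a normalized operator. At the other end of the spectrum, leading-order asymptotics for convolution kernels go back to Widom [17]. Belkin [3] proved upper bounds of the form $\exp(-ck^{1/m})$ for the $k$th eigenvalue of smooth radial kernels on bounded domains in $\mathbb R^m$.

In this paper, we give matching upper and lower bounds for every eigenvalue. Suppose, for instance, that all components have covariance $\sigma^2I_m$ and that $\Theta$ is the set of means. Let $\varepsilon$ be the bandwidth and let $\tilde\sigma^2=\sigma^2+\varepsilon/2$. Then

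$$
\lambda_k\asymp\Big(\frac{\sigma^2}{\tilde\sigma^2}\Big)^{(m!\,k)^{1/m}}\exp\Big\{c_m\Big(\frac1\sigma-\frac1{\tilde\sigma}\Big)\,w(\Theta)\,(m!\,k)^{1/(2m)}\Big\},\qquad c_m=\frac{\sqrt2\,\Gamma(m)}{\Gamma(m+\frac12)}. \tag{1.1}
$$

Here $w$ is the Gaussian width, and $\asymp$ means that the ratio of the two sides lies between positive constants independent of $k$. No separation of the components is assumed. We prove a similar formula for the ordinary Gaussian kernel of [15]. To our knowledge, both formulas are new even for two components on the line.

Two earlier results have a related form. Helffer and Robert [11] proved a two-term Weyl law for smooth first-order perturbations of the harmonic oscillator, later refined in [9]. Capoyleas and Pach [7] found the mean width in the second term of the volume of a union of large balls. Our main step compares the logarithm of the diffusion operator with an oscillator perturbed by a Lipschitz symbol, with a bounded error in each eigenvalue.

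Section 2 sets up the problem. Section 3 states the main result, reduces it to a statement about the Mehler operator, and derives its consequences. That statement is proved in Sections 4 and 5, using a counting estimate from Appendix A. Section 6 works out two examples.

## 2. Problem formulation and mathematical preliminaries

We follow the notation of [13]. The normal density on $\mathbb R^m$ with mean $\theta$ and covariance $\Sigma$ is $g_m(\cdot;\theta,\Sigma)$. The standard Gaussian measure is $\gamma$, and $Z$ is a random vector with law $\gamma$. The Gaussian width of a compact set $S$ is

$$
w(S)\triangleq\mathbb E\max_{\theta\in S}\theta\cdot Z .
$$

It is proportional to the mean width of the convex hull of $S$. The singular values of a compact operator are $s_1\ge s_2\ge\cdots$. By the min–max principle, passing to equivalent Hilbert norms changes them by bounded factors.

### 2.1. The measure-based diffusion operator

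For a density $q$ and a bandwidth $\varepsilon>0$, the MGC kernel and its stationary distribution are

$$
k_\varepsilon(x,y)=\int g_m(r;x,\tfrac\varepsilon2I_m)\,g_m(r;y,\tfrac\varepsilon2I_m)\,q(r)\,dr,\qquad \nu_\varepsilon(x)=\int k_\varepsilon(x,y)\,dy ,
$$

with both integrals over $\mathbb R^m$. Thus $\nu_\varepsilon=q*g_m(\cdot;0,\frac\varepsilon2I_m)$. The diffusion operator $Pf(x)=\nu_\varepsilon(x)^{-1}\int k_\varepsilon(x,y)f(y)\,dy$ factors as

$$
P=G^*G,\qquad G:L^2(\nu_\varepsilon)\to L^2(q),\qquad Gf(r)=\mathbb Ef\big(r+\sqrt{\varepsilon/2}\,Z\big). \tag{2.1}
$$

Let $1=\lambda_1\ge\lambda_2\ge\cdots$ be its eigenvalues and let $\varphi_k$ be its orthonormal eigenfunctions. The diffusion map $x\mapsto(\lambda_k^t\varphi_k(x))_k$ reproduces the $L^2(1/\nu_\varepsilon)$ distances between the $t$-step transition densities. Keeping the coordinates with $\lambda_k^t\ge\delta$ gives the dimension

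$$
N(L)\triangleq\#\{k:\lambda_k\ge e^{-L}\},\qquad L=t^{-1}\log(1/\delta).
$$

Our goal is to find $\lambda_k$ and $N(L)$. The two problems are equivalent in the following sense. Let $\mu_k\uparrow\infty$, $d>0$, $a\in\mathbb R$ and $\ell_k=(m!\,d\,k)^{1/m}$. Then

$$
\mu_k=\ell_k-a\sqrt{\ell_k}+O(1)\iff\#\{k:\mu_k\le L\}=\frac{L^m+m\,a\,L^{m-1/2}}{m!\,d}+O(L^{m-1}), \tag{2.2}
$$

since both sides say that $\ell_k=\mu_k+a\sqrt{\mu_k}+O(1)$ for large $k$.

### 2.2. Gaussian mixtures and the Mehler operator

Let

$$
q=\sum_{j=1}^na_j\,g_m(\cdot;\theta_j,\Sigma_j),\qquad a_j>0,\qquad\sum_ja_j=1 .
$$

We call one of its covariances $\Sigma$ *dominant* if, for every $j$, either $\Sigma_j=\Sigma$ or $\Sigma-\Sigma_j$ is positive definite. We then set $\Theta\triangleq\{\theta_j:\Sigma_j=\Sigma\}$. A dominant covariance exists in the common-covariance model of [13] and in every mixture of spherical Gaussians. In particular, it always exists when $m=1$.

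For $\Omega=\operatorname{diag}(\omega_1,\dots,\omega_m)$ with $\omega_l>0$, the Mehler operator on $L^2(\gamma)$ is

$$
Mf(x)=\mathbb Ef\big(e^{-\Omega}x+(I_m-e^{-2\Omega})^{1/2}Z\big).
$$

It multiplies the Hermite polynomial of multi-index $\alpha$ by $e^{-\omega\cdot\alpha}$. Multiplication by the square root of the Gaussian density carries $M$ to an operator on $L^2(dx)$ whose kernel is a constant multiple of

$$
\exp\Big\{-\sum_{l=1}^m\frac{(x_l^2+y_l^2)\cosh\omega_l-2x_ly_l}{4\sinh\omega_l}\Big\}. \tag{2.3}
$$

## 3. Explicit form for the diffusion spectrum

**Theorem 3.1.** *Let $q$ be a GMM with a dominant covariance $\Sigma$. Define*

$$
\tilde\Sigma\triangleq\Sigma+\tfrac\varepsilon2I_m,\qquad B\triangleq\log\big(I_m+\tfrac\varepsilon2\Sigma^{-1}\big),\qquad W\triangleq w\big((B\Sigma)^{-1/2}\Theta\big)-w\big((B\tilde\Sigma)^{-1/2}\Theta\big).
$$

*Then, with constants that depend on $q$ and $\varepsilon$,*

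$$
\lambda_k\asymp\exp\big(-\ell_k+c_mW\sqrt{\ell_k}\big),\qquad\ell_k=(m!\,k\det B)^{1/m}. \tag{3.1}
$$

*Equivalently, as $L\to\infty$,*

$$
N(L)=\frac{L^m+m\,c_mW\,L^{m-1/2}}{m!\det B}+O(L^{m-1}). \tag{3.2}
$$

*Moreover, $W>0$ unless $\Theta$ is a single point.*

The order of the remainder cannot be improved in general. For one spherical Gaussian, the eigenvalue $(\sigma^2/\tilde\sigma^2)^j$ has multiplicity $\binom{j+m-1}{m-1}$, so $N$ has jumps of order $L^{m-1}$. Note also that pooling the spectra of $n$ components with a common covariance would multiply the leading term of Eq. (3.2) by $n$. The componentwise picture of the top of the spectrum therefore fails further down, however far apart the components are.

We deduce Theorem 3.1 from the following result, whose proof is completed in Section 5.

**Theorem 3.2.** *Let $h_0,h_1:\mathbb R^m\to\mathbb R$ be Lipschitz and positively homogeneous of degree one. Then, on $L^2(\gamma)$,*

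$$
s_k\big(e^{h_1}Me^{-h_0}\big)\asymp\exp\Big(-\ell_k+c_m\,\mathbb E\big[(h_1-h_0)(\Omega^{-1/2}Z)\big]\sqrt{\ell_k}\Big),\qquad\ell_k=(m!\,k\det\Omega)^{1/m}.
$$

This operator is Hilbert–Schmidt, because the quadratic form in Eq. (2.3) is negative definite.

*Proof of Theorem 3.1.* Rotate so that $\Sigma$ is diagonal. Use the variable $x=\Sigma^{-1/2}r$ in $L^2(q)$ and the variable $x=\tilde\Sigma^{-1/2}y$ in $L^2(\nu_\varepsilon)$. Then $G$ becomes $M$ with $\Omega=B/2$. Let

$$
h_1(x)=\tfrac12\max_{\theta\in\Theta}(\Sigma^{-1/2}\theta)\cdot x,\qquad h_0(x)=\tfrac12\max_{\theta\in\Theta}(\tilde\Sigma^{-1/2}\theta)\cdot x. \tag{3.3}
$$

Relative to $\gamma$, a component of $q$ with covariance $\Sigma$ has density proportional to $\exp((\Sigma^{-1/2}\theta_j)\cdot x)$. Every other component has density $O(e^{-c|x|^2})$. Hence $q$ becomes a measure comparable to $e^{2h_1}\gamma$. The density $\nu_\varepsilon$ is a GMM with the same means and with dominant covariance $\tilde\Sigma$, so it becomes comparable to $e^{2h_0}\gamma$.

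By Eq. (2.1), $\lambda_k\asymp s_k(e^{h_1}Me^{-h_0})^2$. In Theorem 3.2, the expectation equals $W/\sqrt2$, and $\ell_k$ is half of its value in Eq. (3.1). This gives Eq. (3.1), and Eq. (3.2) follows from Eq. (2.2).

Finally, $(B\tilde\Sigma)^{-1/2}=e^{-B/2}(B\Sigma)^{-1/2}$ and $\|e^{-B/2}\|<1$. The Sudakov–Fernique inequality gives $w(AS)\le\|A\|\,w(S)$ for every matrix $A$. Hence $W\ge(1-\|e^{-B/2}\|)\,w((B\Sigma)^{-1/2}\Theta)$, which is positive if $\Theta$ has at least two points. ∎

For $\Sigma=\sigma^2I_m$, Eq. (3.1) is Eq. (1.1). It yields a spectral analogue of the Kneser–Poulsen inequality for unions of balls. An analogue for entropy was proved by Aishwarya and Li [1].

**Corollary 3.3.** *Let $q$ and $q'$ be mixtures of $n$ Gaussians of covariance $\sigma^2I_m$, each with arbitrary positive weights. Assume that their means satisfy $|\theta_i'-\theta_j'|\ge|\theta_i-\theta_j|$ for all $i,j$, with at least one strict inequality. Then $\lambda_k(q')/\lambda_k(q)\to\infty$.*

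*Proof.* Gorbovickis [10, Theorem 1.5] proved that, in dimension at least two, a non-congruent expansion of a finite configuration strictly increases the mean width of its convex hull. The Gaussian width is unchanged by embedding $\mathbb R^m$ in $\mathbb R^{m+1}$. Thus $w(\Theta')>w(\Theta)$ for every $m$, and Eq. (1.1) applies. ∎

The next corollary covers, for example, data drawn from a compact manifold and perturbed by Gaussian noise.

**Corollary 3.4.** *Let $q$ be the convolution of $g_m(\cdot;0,\Sigma)$ with a probability measure whose support $\Theta$ is compact. Then, in the notation of Theorem 3.1, $\log\lambda_k=-\ell_k+(c_mW+o(1))\sqrt{\ell_k}$.*

*Proof.* By compactness, balls of a fixed radius centered in $\Theta$ have mass bounded away from zero. Fix $\delta>0$ and use Eq. (3.3). The rescaled densities of $\nu_\varepsilon$ and $q$ relative to $\gamma$ then lie between constant multiples of $e^{2h_j-2\delta|x|}$ and $e^{2h_j}$, for $j=0$ and $j=1$ respectively. Theorem 3.2 for the pair $(h_0,h_1-\delta|x|)$ bounds $\sqrt{\lambda_k}$ from below. For the pair $(h_0-\delta|x|,h_1)$, it bounds $\sqrt{\lambda_k}$ from above. Let $\delta\to0$. ∎

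**Corollary 3.5.** *Let $q$ be as in Theorem 3.1. The eigenvalues of the operator $f\mapsto\int e^{-|\cdot-y|^2/(2\varepsilon)}f(y)q(y)\,dy$ on $L^2(q)$ satisfy Eq. (3.1) with*

$$
B=\operatorname{arccosh}\big(I_m+\tfrac\varepsilon2\Sigma^{-1}\big),\qquad W=w\big((\tfrac2\varepsilon B\sinh B)^{-1/2}\Sigma^{-1}\Theta\big).
$$

*Proof.* Take $\Sigma$ diagonal. The operator is positive, and it is unitarily equivalent to the operator with kernel $\sqrt{q(x)}\,e^{-|x-y|^2/(2\varepsilon)}\sqrt{q(y)}$ on $L^2(dx)$. Replace $x,y$ by $\Lambda x,\Lambda y$, where $\Lambda^2=\frac\varepsilon2(\sinh B)^{-1}$. The kernel becomes Eq. (2.3) with $\Omega=B$, multiplied in each variable by a function comparable to $e^h$, where $h(x)=\frac12\max_{\theta\in\Theta}(\Lambda\Sigma^{-1}\theta)\cdot x$. Apply Theorem 3.2 with $h_1=h$ and $h_0=-h$. ∎

## 4. Representation of the diffusion operator in phase space

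In this section, the weighted Mehler operator is compared with the exponential of a self-adjoint operator. We use standard facts about the Bargmann transform [2].

Let $dA$ be $\pi^{-m}$ times Lebesgue measure on $\mathbb C^m$. The Fock space $\mathcal F\subset L^2(dA)$ consists of the functions $F(z)e^{-|z|^2/2}$ with $F$ entire. It has the orthonormal basis $e_\alpha=z^\alpha e^{-|z|^2/2}/\sqrt{\alpha!}$. The orthogonal projection onto $\mathcal F$ is $\Pi v(z)=\langle v,\kappa_z\rangle$, where

$$
\kappa_z(\xi)=e^{\xi\cdot\bar z-|z|^2/2-|\xi|^2/2},\qquad|\kappa_z(\xi)|=e^{-|z-\xi|^2/2}.
$$

Define $H_0e_\alpha=(\omega\cdot\alpha)e_\alpha$, $D_\zeta=e^{-\zeta H_0}$ for $\operatorname{Re}\zeta\ge0$, and $R_t=e^{-it\Omega}$ for real $t$. Then $D_{it}u=u\circ R_t$. The Bargmann transform

$$
\mathcal Bf(z)=e^{-|z|^2/2}\int f(x)\,e^{x\cdot z-z\cdot z/2}\,d\gamma(x)
$$

is unitary from $L^2(\gamma)$ onto $\mathcal F$, and $\mathcal BM=D_1\mathcal B$.

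A *symbol* is a bounded Lipschitz function $\phi:\mathbb C^m\to\mathbb C$. Its Toeplitz operator on $\mathcal F$ is $T_\phi u=\Pi(\phi u)$. Since $\Pi$ commutes with rotations,

$$
D_{it}T_\phi=T_{\phi\circ R_t}D_{it}. \tag{4.1}
$$

A *weight* is a real symbol $\psi$. We write $\|u\|_\psi=\|e^\psi u\|$, and $\mathcal F_\psi$ is $\mathcal F$ with this norm. From here on, constants depend only on $m$, $\Omega$ and a bound $K$ on the Lipschitz constants. They do not depend on supremum norms, which will allow us to remove the boundedness assumption in Section 5.

### 4.1. Changing the weight

**Lemma 4.1.** *Let $\psi$ be a weight and let $\phi$ be a symbol.*

1. *If $\psi(z)=h(2\operatorname{Re}z)$, then $\|\mathcal Bf\|_\psi\asymp\|e^hf\|_{L^2(\gamma)}$.*
2. *For $v\in L^2(dA)$, $\|\Pi v\|_\psi\le C\|v\|_\psi$.*
3. *For $u\in\mathcal F$, $\|T_\phi u-\phi u\|_\psi\le C\|u\|_\psi$.*

*Proof.* Plancherel's theorem in the variable $\operatorname{Im}z$ gives

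$$
\|\mathcal Bf\|_\psi^2=\int|f(x)|^2\,\mathbb Ee^{2h(x+Z)}\,d\gamma(x).
$$

Since $|h(x+Z)-h(x)|\le K|Z|$, this proves (1). The function $e^\psi|\Pi v|$ is bounded by the convolution of $e^\psi|v|$ with $e^{K|z|-|z|^2/2}$, so Young's inequality proves (2). For (3), write

$$
(T_\phi u-\phi u)(z)=\int\overline{\kappa_z(\xi)}\,\big(\phi(\xi)-\phi(z)\big)\,u(\xi)\,dA(\xi)
$$

and argue in the same way with $K|z|e^{K|z|-|z|^2/2}$. ∎

The next lemma says that $e^{T_\phi}$ acts on the weighted norms as multiplication by $e^\phi$ would. It is in the spirit of the lifting theorems of Gröchenig and Toft [19].

**Lemma 4.2.** *Let $\phi_r$, $0\le r\le r_0\le1$, be $K$-Lipschitz symbols that are bounded and continuous jointly in $(r,z)$. If $v:[0,r_0]\to\mathcal F$ is a $C^1$ solution of $v'=T_{\phi_r}v$, then for every weight $\psi$,*

$$
\|v(r_0)\|_\psi\asymp\|v(0)\|_{\psi+\int_0^{r_0}\operatorname{Re}\phi_r\,dr}.
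$$

*Proof.* Let $\chi_r=\psi+\int_r^{r_0}\operatorname{Re}\phi_{r'}\,dr'$. Then

$$
\frac d{dr}\|v\|_{\chi_r}^2=2\operatorname{Re}\langle T_{\phi_r}v-\phi_rv,v\rangle_{\chi_r}.
$$

By Lemma 4.1(3), the absolute value of the right side is at most $C\|v\|^2_{\chi_r}$. Grönwall's inequality gives both bounds. ∎

### 4.2. Interpolation between two weights

Fix weights $\psi_0$ and $\psi_1$, and let $s_k$ be the singular values of $D_1:\mathcal F_{\psi_0}\to\mathcal F_{\psi_1}$. For each $z$, let $\zeta\mapsto\psi_\zeta(z)$ be the bounded harmonic function on the strip $0<\operatorname{Re}\zeta<1$ with boundary values

$$
\psi_{it}=\psi_0\circ R_t,\qquad\psi_{1+it}=\psi_1\circ R_t .
$$

The boundary weights need not be analytic along the flow $R_t$, but the interior weights are. We pass to the interior by the complex interpolation method [6].

**Lemma 4.3.** *The $k$th singular value of $D_{1/4}:\mathcal F_{\psi_{1/2}}\to\mathcal F_{\psi_{3/4}}$ is comparable to $s_k^{1/4}$.*

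*Proof.* The operator $D_1$ is compact and injective, with dense range. Hence there are orthonormal bases $(u_k)$ of $\mathcal F_{\psi_0}$ and $(v_k)$ of $\mathcal F_{\psi_1}$ with $D_1u_k=s_kv_k$. Set $u_k^*=\Pi(e^{2\psi_0}u_k)$ and $v_k^*=\Pi(e^{2\psi_1}v_k)$. In the unweighted inner product,

$$
\langle u_j,u_k^*\rangle=\langle v_j,v_k^*\rangle=\delta_{jk}.
$$

Testing against each $u_j$ shows that $D_1v_k^*=s_ku_k^*$.

For a finitely supported sequence $c$, define

$$
x(\zeta)=D_\zeta\sum_kc_ks_k^{-\zeta}u_k,\qquad y(\zeta)=D_{1-\bar\zeta}\sum_kc_ks_k^{\bar\zeta-1}v_k^* .
$$

Then $x(it)=D_{it}\sum c_ks_k^{-it}u_k$ and $x(1+it)=D_{it}\sum c_ks_k^{-it}v_k$. The same formulas hold for $y$, with $u_k^*$ and $v_k^*$ in place of $u_k$ and $v_k$. Using Lemma 4.1(2) for $y$, we get on both boundary lines

$$
\|x(\zeta)\|_{\psi_\zeta}\le\|c\|_2,\qquad\|y(\zeta)\|_{-\psi_\zeta}\le C\|c\|_2. \tag{4.2}
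$$

For fixed $z$, the functions $|x(\zeta)(z)|^2e^{2\psi_\zeta(z)}$ and $|y(\zeta)(z)|^2e^{-2\psi_\zeta(z)}$ are bounded and continuous on the closed strip, and subharmonic inside it. They are therefore at most the Poisson integrals of their boundary values. Integrating in $z$ extends Eq. (4.2) to the whole strip.

For real $\tau\in(0,1)$, we also have

$$
\|c\|_2^2=\langle x(\tau),y(\tau)\rangle\le\|x(\tau)\|_{\psi_\tau}\|y(\tau)\|_{-\psi_\tau}.
$$

Thus $\|x(\tau)\|_{\psi_\tau}\asymp\|c\|_2$. Since $D_\tau$ has dense range, the vectors $s_k^{-\tau}D_\tau u_k$ form a Riesz basis of $\mathcal F_{\psi_\tau}$ with uniform constants. In these bases for $\tau=1/2$ and $\tau=3/4$, the operator $D_{1/4}$ is diagonal with entries $s_k^{1/4}$. ∎

**Theorem 4.4.** *Let $\mu_1\le\mu_2\le\cdots$ be the eigenvalues of the self-adjoint operator $H=H_0-T_b$ on $\mathcal F$, where*

$$
b\triangleq\frac\pi2\int_{\mathbb R}\frac{(\psi_1-\psi_0)\circ R_t}{\cosh^2\pi t}\,dt. \tag{4.3}
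$$

*Then $s_k\asymp e^{-\mu_k}$.*

The probability density $\frac\pi2\cosh^{-2}\pi t$ also arises, through interpolation, in the trace inequalities of [16].

*Proof.* For $|\operatorname{Re}\eta|<1/2$, define

$$
\phi_\eta=\frac12\int_{\mathbb R}\frac{(\psi_1+\psi_0)\circ R_t}{\cos\pi(\eta-it)}\,dt,\qquad b_\eta=\frac\pi2\int_{\mathbb R}\frac{(\psi_1-\psi_0)\circ R_t}{\cos^2\pi(\eta-it)}\,dt .
$$

These symbols are holomorphic in $\eta$ for the supremum norm, and $b_0=b$. For $0\le\eta\le1/4$, their Lipschitz constants are at most $CK$.

At the real point $\frac12+\eta$, the Poisson kernels of the right and left boundary lines are

$$
\frac{\cos\pi\eta}{2(\cosh\pi t\mp\sin\pi\eta)}=\frac12\operatorname{Re}\big[\sec\pi(\eta-it)\pm\tan\pi(\eta-it)\big].
$$

The real part of the tangent vanishes at $\eta=0$. Hence

$$
\psi_{1/2+\eta}=\operatorname{Re}\phi_\eta+\beta_\eta,\qquad\beta_\eta\triangleq\int_0^\eta\operatorname{Re}b_r\,dr. \tag{4.4}
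$$

A change of variable gives $\phi_{it}=\phi_0\circ R_t$ and $b_{it}=b_0\circ R_t$. By Eq. (4.1), the identities

$$
D_\eta T_{\phi_0}=T_{\phi_\eta}D_\eta,\qquad D_\eta T_{b_0}=T_{b_\eta}D_\eta \tag{4.5}
$$

hold for imaginary $\eta$. Their matrix entries in the basis $(e_\alpha)$ are holomorphic for $|\operatorname{Re}\eta|<1/2$, so they also hold for $0\le\eta\le1/4$.

Now fix $\eta=1/4$. Let $U(r)$ solve $U'=-T_{b_r}U$ with $U(0)=I$. By Eq. (4.5), the derivative of $r\mapsto U(r)^{-1}D_re^{-(\eta-r)H}u$ vanishes for every $u$ in the domain of $H_0$. Hence $D_\eta=U(\eta)e^{-\eta H}$.

Write a general element of $\mathcal F$ as $u=e^{-T_{\phi_0}}v$. Lemma 4.2 and Eqs. (4.4) and (4.5) give $\|u\|_{\psi_{1/2}}\asymp\|v\|$ and

$$
\|D_\eta u\|_{\psi_{1/2+\eta}}=\|e^{-T_{\phi_\eta}}D_\eta v\|_{\psi_{1/2+\eta}}\asymp\|U(\eta)e^{-\eta H}v\|_{\beta_\eta}\asymp\|e^{-\eta H}v\| .
$$

The singular values in Lemma 4.3 are therefore comparable to $e^{-\mu_k/4}$. Taking fourth powers proves the theorem. ∎

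## 5. Size of the truncated diffusion map

It remains to count the eigenvalues of $H$. Write $\langle x\rangle=1+|x|$, and define

$$
E(z)=\sum_l\omega_l|z_l|^2-b(z),\qquad V(L)=A\{z:E(z)\le L\},\qquad N_H(L)=\#\{k:\mu_k\le L\}.
$$

**Theorem 5.1.** *If $b$ is a weight with $b(0)=0$ and $H=H_0-T_b$, then $|N_H(L)-V(L)|\le C\langle L\rangle^{m-1}$ for all real $L$.*

For smooth classical symbols, this is the Weyl law of [11]. Sharp Weyl laws with rough coefficients have also been studied, for example in [5]. We need a constant that depends on $b$ only through its Lipschitz bound, so a direct proof is given in Appendix A.

*Proof of Theorem 3.2.* Let $N_*(L)$ count the singular values of $e^{h_1}Me^{-h_0}$ that are at least $e^{-L}$. Put $\psi_j(z)=h_j(2\operatorname{Re}z)$, and define $b$, $E$ and $V$ by the formulas above. This $b$ is Lipschitz and homogeneous of degree one.

Truncate $h_0$ and $h_1$ to the range $[-p,p]$, and mark the resulting objects by the superscript $(p)$. Lemma 4.1(1) and Theorems 4.4 and 5.1 give, for $L\ge1$,

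$$
V^{(p)}(L-C)-CL^{m-1}\le N_*^{(p)}(L)\le V^{(p)}(L+C)+CL^{m-1}, \tag{5.1}
$$

with $C$ independent of $p$.

Let $p\to\infty$. By Eq. (2.3) and dominated convergence, the truncated operators converge in Hilbert–Schmidt norm. Thus, for each $L$ and all large $p$,

$$
N_*^{(p)}(L-1)\le N_*(L)\le N_*^{(p)}(L+1).
$$

Also, $b^{(p)}\to b$ pointwise and $|b^{(p)}(z)|\le C|z|$. For $L>0$, the set $\{E=L\}$ meets each ray once and so has measure zero. Hence $V^{(p)}(L)\to V(L)$. It follows that Eq. (5.1) holds without superscripts for large $L$, with a larger $C$.

To compute $V$, write $z=r\,\Omega^{-1/2}\vartheta$, with $\vartheta$ on the unit sphere of $\mathbb C^m$. The condition $E\le L$ becomes

$$
r\le\sqrt L+\tfrac12b(\Omega^{-1/2}\vartheta)+O(L^{-1/2}).
$$

The unit ball has $A$-measure $1/m!$. Therefore

$$
V(L)=\frac{L^m+m\,\bar b\,L^{m-1/2}}{m!\det\Omega}+O(L^{m-1}),
$$

where $\bar b$ is the spherical mean of $b(\Omega^{-1/2}\vartheta)$. By Eq. (5.1), $N_*$ has the same expansion.

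The rotations $R_t$ preserve the sphere and commute with $\Omega$. By Eq. (4.3), $\bar b$ is thus the mean of $(h_1-h_0)(2\Omega^{-1/2}\operatorname{Re}\vartheta)$. Realize $\vartheta$ as the direction of $Z+iZ'$, where $Z'$ is an independent copy of $Z$. The length of this vector is independent of its direction and has mean $2/c_m$. Homogeneity gives

$$
\bar b=c_m\,\mathbb E\big[(h_1-h_0)(\Omega^{-1/2}Z)\big].
$$

The theorem now follows from Eq. (2.2). ∎

## 6. Analytical examples

### 6.1. Example I: Mixtures on the line and in the plane

Consider any GMM on the line. Let $\sigma^2$ be its largest variance, and let $d$ be the distance between the extreme means of the components with this variance. Then $w(\Theta)=d/\sqrt{2\pi}$, and

$$
\lambda_k\asymp\Big(\frac{\sigma^2}{\tilde\sigma^2}\Big)^k\exp\Big\{\frac{2d}\pi\Big(\frac1\sigma-\frac1{\tilde\sigma}\Big)\sqrt k\Big\}.
$$

For a mixture of spherical Gaussians in the plane, let $\mathcal P$ be the perimeter of the convex hull of $\Theta$. Then $w(\Theta)=\mathcal P/(2\sqrt{2\pi})$, and

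$$
\lambda_k\asymp\Big(\frac{\sigma^2}{\tilde\sigma^2}\Big)^{\sqrt{2k}}\exp\Big\{\frac{2\mathcal P}{3\pi}\Big(\frac1\sigma-\frac1{\tilde\sigma}\Big)(2k)^{1/4}\Big\}.
$$

Given $\varepsilon$, two such planar mixtures have comparable eigenvalue sequences exactly when they have the same $\sigma$ and the same perimeter.

### 6.2. Example II: An expansion that lowers an eigenvalue

The monotonicity in Corollary 3.3 can fail for small $k$. In the plane, take three components of equal weight and covariance $\sigma^2I_2$, and let $\rho=\sigma^2/\tilde\sigma^2$. The bent configuration $(-d,0),(0,0),(0,d)$ expands to the straight configuration $(-d,0),(0,0),(d,0)$.

In the bent case, the covariance matrix $S$ of the means is positive definite. Let $\bar\theta$ be their average. Every nonzero affine function $f(x)=c+v\cdot(x-\bar\theta)$ satisfies $Gf=f$, and

$$
\frac{\|Gf\|^2_{L^2(q)}}{\|f\|^2_{L^2(\nu_\varepsilon)}}=\frac{c^2+\sigma^2|v|^2+v^TSv}{c^2+\tilde\sigma^2|v|^2+v^TSv}>\rho .
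$$

The affine functions form a three-dimensional space, so $\lambda_3>\rho$.

In the straight case, $P$ is a tensor product. Its eigenvalues are $\rho^j\lambda_i'$ for $j\ge0$ and $i\ge1$, where $\lambda_i'$ are the eigenvalues of the one-dimensional mixture. As $d\to0$, the kernel $\sqrt{q(r)}\,g_1(r;x,\frac\varepsilon2)/\sqrt{\nu_\varepsilon(x)}$ of that mixture converges in $L^2$ to the kernel for a single Gaussian, by dominated convergence. Hence $\lambda_3'\to\rho^2<\rho$. For small $d$, at most two eigenvalues exceed $\rho$, so $\lambda_3\le\rho$.

Straightening the configuration thus lowers $\lambda_3$, while it raises all but finitely many eigenvalues.

## 7. Conclusions

For a GMM with a dominant covariance, we determined each eigenvalue of the MGC diffusion operator up to a constant factor. This gives the dimension of the truncated diffusion map with two explicit terms and a remainder of optimal order. At a given bandwidth, the covariance fixes the first term, and the means enter only the second, through their convex hull.

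### 7.1. Future work

The estimates concern a fixed mixture, dimension and bandwidth, and we have not made their constants explicit. They do not locate the index at which a well separated mixture passes from the componentwise behavior of [15] to that of Theorem 3.1. This would require bounds that are uniform in the separation.

Mixtures with no dominant covariance are not covered. For them, the weights in Section 4 can grow quadratically, and the leading coefficient of $N(L)$ remains to be found.

The representation in [13] compares transition densities in the unweighted $L^2$ norm. Its principal components come from an operator other than $P$, and it is natural to ask whether they obey a similar law.

## Appendix A. Proof of Theorem 5.1

We compare $H$ with the operator obtained by freezing $b$ at a point, and then apply the usual Fourier Tauberian argument [12].

Since $|b(z)|\le K|z|$, we have $\langle E(z)\rangle\asymp\langle z\rangle^2$. Outside a fixed ball, the radial derivative of $E$ is at least $c|z|$ almost everywhere on each ray. Polar coordinates then give

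$$
V(L+1)-V(L)\le C\langle L\rangle^{m-1}. \tag{A.1}
$$

Let $F_z$ and $F_z^0$ be the distribution functions of the spectral measures of $H$ and of $H_0-b(z)$ at the unit vector $\kappa_z$. Since $\langle u,\kappa_z\rangle=u(z)$ for $u\in\mathcal F$, we have $N_H(L)=\int F_z(L)\,dA(z)$. Define $N_0(L)\triangleq\int F_z^0(L)\,dA(z)$.

**Step 1: The frozen count.** Let $X_\alpha$ have density $|e_\alpha|^2$ with respect to $dA$. Then

$$
N_0(L)=\sum_\alpha\mathbb P\big(\omega\cdot\alpha-b(X_\alpha)\le L\big).
$$

The coordinates of $X_\alpha$ have uniform phases, and their squared moduli $\Gamma_l$ are gamma variables of shape $\alpha_l+1$. All these variables are independent. Let $Y_\alpha$ have the same phases, and independent squared moduli that are uniform on $[\alpha_l,\alpha_l+1]$. The laws of the $Y_\alpha$ sum to $dA$, so $V(L)=\sum_\alpha\mathbb P(E(Y_\alpha)\le L)$. Moreover,

$$
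|\omega\cdot\alpha-b(X_\alpha)-E(Y_\alpha)|\le C(1+\Delta_\alpha),\qquad\Delta_\alpha=\sum_l\big|\sqrt{\Gamma_l}-\sqrt{\alpha_l+1}\big| .
$$

The variable $\Delta_\alpha$ is independent of $Y_\alpha$. Its summands are at most $|\Gamma_l-\alpha_l-1|/\sqrt{\alpha_l+1}$, so each of its moments is bounded uniformly in $\alpha$. By Eq. (A.1),

$$
|N_0(L)-V(L)|\le\sum_{j\ge0}\sup_\alpha\mathbb P(\Delta_\alpha\ge j)\;A\{|E-L|\le C(j+2)\}\le C\langle L\rangle^{m-1}. \tag{A.2}
$$

**Step 2: Localization.** Put $\|u\|_{z,p}=\|e^{p|\cdot-z|}u\|$. By truncation and monotone convergence, Lemmas 4.1(2) and 4.2 apply to these weights. Fix $z$, and let

$$
Q=H-E(z),\qquad Q_0=H_0-b(z)-E(z).
$$

We have $\Pi(|\xi_l|^2e_\alpha)=(\alpha_l+1)e_\alpha$. Hence every $u\in\mathcal F$ with $\|u\|_{z,1}<\infty$ lies in the domain of $H$, and

$$
Qu=\Pi(au),\qquad a(\xi)=E(\xi)-E(z)-\operatorname{tr}\Omega .
$$

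Since $|a(\xi)|\le C\langle z\rangle e^{|\xi-z|}$, we get $\|Qu\|_{z,p}\le C_p\langle z\rangle\|u\|_{z,p+1}$. The case $b=0$ gives the same bound for $Q_0$. The norms $\|\kappa_z\|_{z,p}$ are finite and independent of $z$, so

$$
\|Q^j\kappa_z\|_{z,1}+\|Q_0^j\kappa_z\|_{z,1}\le C_j\langle z\rangle^j. \tag{A.3}
$$

By Eq. (4.1), $v(t)=e^{itH_0}e^{-itH}u$ solves $v'=T_{i\,b\circ R_{-t}}v$. This symbol is purely imaginary, so Lemma 4.2 gives $\|v(t)\|_{z,1}\le C\|u\|_{z,1}$ for $|t|\le1$. Since $e^{-itH}u=v(t)\circ R_t$,

$$
\|e^{-itH}u\|_{R_{-t}z,1}\le C\|u\|_{z,1},\qquad|t|\le1. \tag{A.4}
$$

The same bound holds with $Q$ or $Q_0$ in place of $H$.

**Step 3: The smoothed counts.** Both spectral measures have finite first moments, so $F_z-F_z^0$ is integrable. Integration by parts and Duhamel's formula give

$$
\int e^{-itL}(F_z-F_z^0)(L)\,dL=e^{-itE(z)}J_z(t),
$$

where

$$
J_z(t)=\int_0^1\big\langle(b-b(z))\,e^{-irtQ_0}\kappa_z,\;e^{i(1-r)tQ}\kappa_z\big\rangle\,dr .
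$$

Let $t_0=\min(1,\|\Omega\|^{-1})$ and $|t|\le t_0$. By Eq. (A.4), the two evolved vectors are localized at $z_1=R_{-rt}z$ and $z_2=R_{(1-r)t}z$. We have $|z_1-z_2|\ge c|t||z|$ and $|z-z_1|\le C|t||z|$. Thus $|\xi-z|\le C(|\xi-z_1|+|\xi-z_2|)$, and with a smaller $c$,

$$
|b(\xi)-b(z)|\,e^{-|\xi-z_1|-|\xi-z_2|}\le Ce^{-c|t||z|}\qquad\text{for all }\xi .
$$

Each derivative in $t$ applies $Q_0$ to the first $\kappa_z$ or $Q$ to the second. The Cauchy–Schwarz inequality and Eqs. (A.3) and (A.4) therefore give

$$
|J_z^{(j)}(t)|\le C_j\langle z\rangle^je^{-c|t||z|},\qquad|t|\le t_0 .
$$

Fix a Schwartz function $\chi\ge0$ of integral one that is positive on $[-\frac12,\frac12]$ and has Fourier transform supported in $[-t_0,t_0]$. Estimate the Fourier inversion integral once directly and once after $2m+2$ integrations by parts. This gives

$$
|(F_z-F_z^0)*\chi(L)|\le\frac C{\langle z\rangle}\Big(1+\frac{|L-E(z)|}{\langle z\rangle}\Big)^{-2m-2}.
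$$

Integrating over the shells $j<E\le j+1$ and using Eq. (A.1), we get

$$
|(N_H-N_0)*\chi(L)|\le C\sum_{j\in\mathbb Z}\langle j\rangle^{m-3/2}\Big(1+\frac{|L-j|}{\langle j\rangle^{1/2}}\Big)^{-2m-2}\le C\langle L\rangle^{m-1}.
$$

Indeed, the terms with $|j-L|\le\langle L\rangle/2$ sum to $O(\langle L\rangle^{m-1})$, and every other term is $O(\langle j\rangle^{-5/2})$. Together with Eqs. (A.1) and (A.2), this yields

$$
N_H*\chi(L)=V(L)+O(\langle L\rangle^{m-1}). \tag{A.5}
$$

**Step 4: Removing the smoothing.** Since $N_H$ is nondecreasing,

$$
\big(N_H(L+\tfrac12)-N_H(L-\tfrac12)\big)\int_{-1/2}^{1/2}\chi\le N_H*\chi(L+1)-N_H*\chi(L-1)\le C\langle L\rangle^{m-1}.
$$

Consequently $|N_H(L-r)-N_H(L)|\le C\langle L\rangle^{m-1}\langle r\rangle^m$ for all real $r$. Integrating against $\chi(r)$ shows that $N_H*\chi(L)=N_H(L)+O(\langle L\rangle^{m-1})$. Eq. (A.5) completes the proof. ∎

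## References

[1] G. Aishwarya, D. Li, The Kneser–Poulsen phenomena for entropy, Int. Math. Res. Not. (2025).

[2] V. Bargmann, On a Hilbert space of analytic functions and an associated integral transform, Comm. Pure Appl. Math. 14 (1961) 187–214.

[3] M. Belkin, Approximation beats concentration? An approximation view on inference with smooth radial kernels, Proc. COLT, 2018.

[4] A. Bermanis, G. Wolf, A. Averbuch, Diffusion-based kernel methods on Euclidean metric measure spaces, Appl. Comput. Harmon. Anal. 41 (2016) 190–213.

[5] M. Bronstein, V. Ivrii, Sharp spectral asymptotics for operators with irregular coefficients I, Comm. Partial Differential Equations 28 (2003).

[6] A. P. Calderón, Intermediate spaces and interpolation, the complex method, Studia Math. 24 (1964) 113–190.

[7] V. Capoyleas, J. Pach, On the perimeter of a point set in the plane, DIMACS Ser. Discrete Math. Theoret. Comput. Sci. 6 (1991) 67–76.

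[8] R. R. Coifman, S. Lafon, Diffusion maps, Appl. Comput. Harmon. Anal. 21 (2006) 5–30.

[9] M. Doll, O. Gannot, J. Wunsch, Refined Weyl law for homogeneous perturbations of the harmonic oscillator, Comm. Math. Phys. 362 (2018); arXiv:1708.06825.

[10] I. Gorbovickis, Strict Kneser–Poulsen conjecture for large radii, Geom. Dedicata 162 (2013); arXiv:1006.0531.

[11] B. Helffer, D. Robert, Comportement asymptotique précisé du spectre d'opérateurs globalement elliptiques dans $\mathbb R^n$, Séminaire Goulaouic–Meyer–Schwartz, 1980–1981.

[12] L. Hörmander, The spectral function of an elliptic operator, Acta Math. 121 (1968) 193–218.

[13] M. Salhov, A. Bermanis, G. Wolf, A. Averbuch, Diffusion representations, Appl. Comput. Harmon. Anal. 45 (2018) 324–340; arXiv:1511.06208.

[14] G. Schiebinger, M. J. Wainwright, B. Yu, The geometry of kernelized spectral clustering, Ann. Statist. 43 (2015) 819–846.

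[15] T. Shi, M. Belkin, B. Yu, Data spectroscopy: eigenspaces of convolution operators and clustering, Ann. Statist. 37 (2009); arXiv:0807.3719.

[16] D. Sutter, M. Berta, M. Tomamichel, Multivariate trace inequalities, Comm. Math. Phys. 352 (2017) 37–58.

[17] H. Widom, Asymptotic behavior of the eigenvalues of certain integral equations II, Arch. Rational Mech. Anal. 17 (1964) 215–229.

[18] H. Zhu, C. K. I. Williams, R. Rohwer, M. Morciniec, Gaussian regression and optimal finite dimensional linear models, in: Neural Networks and Machine Learning, Springer, 1998.

[19] K. Gröchenig, J. Toft, Isomorphism properties of Toeplitz operators and pseudo-differential operators between modulation spaces, J. Anal. Math. 114 (2011) 255–283.
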